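# THE PRICE OF DIFFERENTIAL PRIVACY IN MATROID BANDITS WITH CHANGING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a matroid bandit, a learner repeatedly plays a basis of a rank-$K$ matroid on $L$ arms. Chandak, Hu and Hegde (2023) gave two $\varepsilon$-differentially private algorithms whose regret over $n$ rounds has the privacy term $LK\ln(n)\min\{K,\ln n\}/\varepsilon$, and left open whether the last factor is needed. We show that their algorithms do pay it. On a fixed uniform matroid with $L=\Theta(K)$, $\varepsilon=1$ and $n=L^4$, both have regret $\Omega(LK\ln^2 n)$. Our main result determines what any private algorithm can achieve when the matroid may change between rounds. The matroids are public, fixed in advance and may depend on the mean rewards. Rewards may be correlated within a round. For $L\ge4K$, $\varepsilon\le1$, gap $\Delta\le1/24$, $\max\{\varepsilon,\Delta\}\ge1/L$ and known $n\ge(L/(\varepsilon\Delta))^8$, the optimal worst-case regret is

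$$\Theta\left(\frac{L\ln n}{\Delta}+\frac{L\,(K+\ln n)\ln(1/\Delta)}{\varepsilon}\right).$$

The lower bound forces the learner to sort the arms, one digit at a time. The upper bound is attained by an efficient algorithm in which slow, reliable learners correct fast, unreliable ones.

## 1 INTRODUCTION

We study how much regret differential privacy must cost in stochastic matroid bandits (Kveton et al., 2014). In each round, a learner plays a basis of a matroid and observes the random rewards of the arms in it. The rewards of one round belong to one user, and the sequence of played bases should reveal little about them.

The standard application is to recommend a diverse set of movies. In practice, titles leave and rejoin the catalog, and the diversity rules vary. We therefore allow a different matroid in every round. The algorithms DPUCB-MAT and DPTS-MAT of Chandak et al. (2023) run unchanged in this setting, since they consult the matroid only in their greedy step.

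The privacy term proved for these algorithms is $L/\varepsilon$ times three factors. A factor $K$ comes from dividing the privacy budget among the played arms. A factor $\ln n$ comes from the confidence level. A factor $\min\{K,\ln n\}$ comes from a sum over the different gaps that one arm can have. Chandak et al. conjectured a lower bound with the first two factors, and asked whether the third is an artifact. We show that with changing matroids all three effects are real, but the first two add instead of multiplying.

Our contributions are as follows. The theorems give the exact parameter ranges.

1. **Lower bounds for all algorithms.** With changing matroids, an $\varepsilon$-private algorithm pays both $LK/\varepsilon$ and $L\ln(n)/\varepsilon$ at each of $\Omega(\ln\min\{L,1/\Delta\})$ gap scales (Theorems 1 and 2). An algorithm that gives each arm the budget $\varepsilon/K$ pays $LK\ln(n)/\varepsilon$ at each scale.
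2. **An example with a fixed matroid.** For large $K$ and $L/K$, DPUCB-MAT and DPTS-MAT can have regret $\Omega(LK\ln(K)\ln(L/\varepsilon)/\varepsilon)$ (Theorem 3). This matches their upper bound when $L$, $1/\varepsilon$ and $n$ are polynomial in $K$.
3. **A matching algorithm.** For a known horizon, DPTIER-MAT attains the rate in the abstract (Theorem 5 and Corollary 1).

We do not determine the optimal regret for a fixed matroid.

## 2 Differentially Private Matroid Bandits with Changing Constraints

### 2.1 Matroid Bandits

Let $E$ be a set of $L$ base arms. An *instance* consists of a distribution $\nu$ on $[0,1]^E$ with mean vector $\bar w$, and matroids $M_1,\dots,M_n$. Each $M_t$ has ground set $E_t\subseteq E$ and rank at most $K$. The sequence is fixed before the interaction and may depend on $\nu$. In round $t$, the learner sees $M_t$, plays a basis $A^t$ of it, and observes $w_t(e)$ for $e\in A^t$. The vectors $w_t$ are i.i.d. with law $\nu$.

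As in Kveton et al. (2014), the coordinates of $w_t$ may be correlated. Chandak et al. describe the arms as independent, although they are correlated in their MovieLens experiment. Among our hard instances, only those of Theorem 1 use correlation.

Write $\bar w(A)=\sum_{e\in A}\bar w(e)$, fix a maximum-weight basis $A_t^*$ of $M_t$, and put

$$\mathrm{Reg}_t(A)=\bar w(A_t^*)-\bar w(A),\qquad R_n=\sum_{t=1}^n\mathbb E\,\mathrm{Reg}_t(A^t).$$

An instance has *gap at least $\Delta$* if $|\bar w(a)-\bar w(e)|\in\{0\}\cup[\Delta,1]$ for all $t$, $a\in A_t^*$ and $e\in E_t\setminus A_t^*$. All asymptotic notation hides universal constants only.

**Fact 1.** (Brualdi, 1969). Let $B$ and $C$ be bases of a matroid.

(a) Some bijection $\pi:B\to C$ fixes $B\cap C$ pointwise and makes $B-e+\pi(e)$ a basis for every $e\in B$.

(b) For every $e\in B\setminus C$ there is $f\in C\setminus B$ such that both $B-e+f$ and $C-f+e$ are bases.

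### 2.2 Differential Privacy

The matroids are public and the rewards are protected.

**Definition 1.** An algorithm is *$\varepsilon$-DP* if, for every matroid sequence, changing one reward vector $w_t$ changes the probability of any set of action sequences by a factor of at most $e^\varepsilon$. It is *per-arm $\varepsilon_0$-DP* if changing one entry $w_t(e)$ changes these probabilities by a factor of at most $e^{\varepsilon_0}$.

The second notion is per-attribute privacy (Ghazi et al., 2023). Every $\varepsilon$-DP algorithm is per-arm $\varepsilon$-DP. DPUCB-MAT and DPTS-MAT are per-arm $(\varepsilon/K)$-DP, because each reward enters a single sum with $\mathrm{Lap}(K/\varepsilon)$ noise.

**Fact 2.** Fix the matroids. If two random reward sequences are coupled so that they differ in $d$ rounds in expectation, then the resulting action laws of an $\varepsilon$-DP algorithm have KL divergence at most $\varepsilon d$.

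For fixed sequences this is group privacy. The general case follows from joint convexity of the divergence.

## 3 Related Works

Kveton et al. (2014) proved that matroid bandits have regret $\Theta(L\ln(n)/\Delta)$. Chen et al. (2020) studied privacy for general combinatorial action sets. The closest work is Chandak et al. (2023), whose bounds for matroids are recalled in Table 1. For $K=1$, the privacy term is $\Theta(L\ln(n)/\varepsilon)$ (Shariff & Sheffet, 2018; Sajed & Sheffet, 2019), with sharp constants for Bernoulli rewards in Azize et al. (2025).

Changing action sets are studied without privacy as sleeping bandits (Kleinberg et al., 2010; Huang et al., 2026). Luu (2026) treats private contexts under joint privacy, which is a different model. We know of no earlier bounds specific to private matroid bandits with changing constraints.

We use several known ideas. Privacy bounds mutual information (McGregor et al., 2010), and Fact 2 is the usual coupling argument for private lower bounds (Acharya et al., 2021). Theorem 2 repeats the argument of Shariff and Sheffet, in the divergence form of Azize & Basu (2022), along a staged schedule like that of Kleinberg et al.

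Our algorithm uses disjoint doubling blocks (Sajed & Sheffet, 2019; Hu et al., 2021) and swap rounding (Chekuri et al., 2010). Chen et al. (2020) already reduce noise by discarding observations, and Lykouris et al. (2018) use layers of increasingly slow learners against corruptions. An error of the form $K+\ln n$ is known for a single release of $K$ sums, through correlated noise (Steinke & Ullman, 2016). Here the observed sets overlap arbitrarily and the releases are asynchronous, and we obtain this form with independent noise.

Table 1: Privacy terms of the regret, in the parameter ranges stated in Sections 4 and 5.

| Setting | Earlier results | This work |
|---|---|---|
| DPUCB-MAT and DPTS-MAT, fixed matroid | $O(LK\ln(n)\min\{K,\ln n\}/\varepsilon)$ | $\Omega(LK\ln(K)\ln(L/\varepsilon)/\varepsilon)$ |
| Per-arm $(\varepsilon/K)$-DP, changing matroids | $\Omega(LK\ln(n)/\varepsilon)$, from the rank-one bound | $\Theta(LK\ln(n)\ln(1/\Delta)/\varepsilon)$ |
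| $\varepsilon$-DP, changing matroids | $\Omega(L\ln(n)/\varepsilon)$ | $\Theta(L(K+\ln n)\ln(1/\Delta)/\varepsilon)$ |

## 4 Lower Bounds

### 4.1 The Rank Is Paid at Every Scale

A private learner gains information at a limited rate per round, but it can make $K$ mistakes per round. A fixed matroid asks it to identify one basis. Changing matroids can ask it to sort all the arms.

**Theorem 1.** Let $L\ge4K$, $0<\varepsilon\le1$, $0<\Delta\le1/24$ and $n\ge L/(\varepsilon\Delta)$. For every $\varepsilon$-DP algorithm, some instance with gap at least $\Delta$ has

$$R_n=\Omega\left(\frac{LK}{\varepsilon}\ln\min\{L,1/\Delta\}\right).$$

*Proof.* Let $J=\min\{\lfloor\log_2L\rfloor,\lfloor\log_4(1/(6\Delta))\rfloor\}\ge1$. We use only $L'=2^J\lfloor L/2^J\rfloor\ge L/2$ arms, and give each of them binary digits $x_1(e),\dots,x_J(e)$.

*The digits.* Suppose the first $j-1$ digits divide the arms into classes of size $L'/2^{j-1}$. Pair the arms within each class by a fixed rule. In each pair, a fresh fair coin decides which arm has $x_j=1$ and which has $x_j=0$. This halves every class. Let $\theta_j$ be the vector of these coins.

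*The rewards.* Put $\delta_j=4^{-j-1}$. With probability $\delta_j$, a user has type $j$ and reward vector $x_j$. With the remaining probability the reward vector is zero. Thus $\bar w(e)=\sum_j\delta_jx_j(e)$. If two arms first differ in digit $j$, their means differ by at least $\frac23\delta_j\ge\Delta$.

*The matroids.* Let $G=\lfloor L'/(2K)\rfloor\ge L/(8K)$ and $T_j=4^{j-1}\lfloor K/\varepsilon\rfloor$. In stage $j$, form $G$ disjoint groups of $K$ pairs from the $j$-th pairing, by a fixed rule. Present each group for $T_j$ rounds, as the partition matroid that selects one arm from each pair. Stage $j$ ends at a round $n_j\le\frac43GT_j$, and $n_J\le n$. After stage $J$, repeat the last matroid.

*The information bound.* Condition on $\theta_1,\dots,\theta_{j-1}$. This fixes the matroids of the first $n_j$ rounds. Let $Y$ be the actions in those rounds, and let $Q$ be the law that $Y$ would have if all users of types $j,\dots,J$ had zero rewards. The law $Q$ does not depend on the remaining coins. These types have total probability at most $\frac43\delta_j$. By Fact 2, for every value of the remaining coins, the divergence of the law of $Y$ from $Q$ is at most

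$$\varepsilon\cdot\tfrac43\delta_j\cdot n_j\le\tfrac{16}{9}\varepsilon\delta_jT_jG\le GK/8 .$$

Hence the mutual information $I(\theta_j;Y)$ is at most $GK/8$. The coins are independent, so $I(\theta_{j,p};Y)$ averages at most $1/8$ over the $GK$ presented pairs $p$.

By Pinsker's inequality, a guess of $\theta_{j,p}$ based on $Y$ is wrong with probability at least $\frac12-\sqrt{I(\theta_{j,p};Y)/2}$. By concavity of the square root, this averages at least $1/4$ over the pairs. The learner's choice from pair $p$, in a uniformly random one of its $T_j$ rounds, is such a guess. The expected regret of stage $j$ is therefore at least

$$GK\cdot T_j\cdot\tfrac14\cdot\tfrac23\delta_j\ge\frac{LK}{1536\,\varepsilon}.$$

Sum over the $J$ stages, and fix a value of the coins whose regret is at least the average. □

**Discussion** The construction also works when the constraint is always "choose any $K$" and only availability changes, with $L/K$ in place of $L$ inside the logarithm. Take $2^J\le L/K$, let $L'$ be the largest multiple of $K2^J$ not exceeding $L$, and choose each group inside one class. Guess the selected arm of each pair, tossing a coin if both or neither are selected. The expected number of wrong guesses then equals the number of selected arms with digit zero, and the proof is unchanged.

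Correlation is what lets one user type carry a digit of every arm. Without it, a single stage with $\delta_1=1$ and $T_1=\lfloor K/(8\varepsilon)\rfloor$ has deterministic rewards and still gives $\Omega(LK/\varepsilon)$ for $K/\varepsilon\ge8$.

### 4.2 Confidence Is Paid at Every Scale

**Theorem 2.** Let $L\ge4K$, $0<\varepsilon_0\le1$, $0<\Delta\le1/24$ and $n\ge(L/(\varepsilon_0\Delta))^8$. For every per-arm $\varepsilon_0$-DP algorithm, some instance with independent arms and gap at least $\Delta$ has

$$R_n=\Omega\left(\frac{L\ln n}{\Delta}+\frac{L\ln n}{\varepsilon_0}\min\{L,\ln(1/\Delta)\}\right).$$

**Discussion** The proof, in Appendix A, compares each arm with a sequence of ever closer rivals. Taking $\varepsilon_0=\varepsilon$ covers all $\varepsilon$-DP algorithms. Taking $\varepsilon_0=\varepsilon/K$ covers DPUCB-MAT, DPTS-MAT and every algorithm that divides its budget in the same way. For changing matroids, no choice of index can remove the sum over scales.

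### 4.3 An Example with a Fixed Matroid

**Theorem 3.** There is a constant $C_0$ with the following property. For $K\ge C_0$, $L\ge C_0K$ and $0<\varepsilon\le1$, some instance on the fixed uniform matroid of rank $K$ has deterministic rewards and gap at least $K^{-1/2}$, and makes both DPUCB-MAT and DPTS-MAT suffer

$$R_n=\Omega\big(LK\ln(K)\ln(L/\varepsilon)/\varepsilon\big)\qquad\text{for all }n\ge(L/\varepsilon)^4 .$$

**Discussion** For $L=\lceil C_0K\rceil$, $\varepsilon=1$ and $n=L^4$, this is $\Omega(LK\ln^2n)$, while the non-private term is only $O(L\sqrt K\ln n)$. So the factor $\min\{K,\ln n\}$ cannot be removed from Theorems 2 and 4 of Chandak et al. In the example, half of the remaining optimal arms separate from the suboptimal ones at each scale. The algorithms then explore all suboptimal arms again, using the slots that are left. The proof is in Appendix B.

## 5 Algorithm and Analysis

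### 5.1 Tiered Private UCB for Matroid Bandits

A learner that records all $K$ rewards of a round needs noise of scale $K/\varepsilon$, so it can afford only constant confidence. A learner that records one reward can afford confidence $\ln n$, but it learns slowly. DPTIER-MAT runs a chain of learners between these extremes, called tiers. For $i\ge0$, set

$$\ell_i=6\cdot2^i,\qquad\rho_i=4^{-i},\qquad m_i=\lceil2K\rho_i\rceil .$$

The top tier $h$ is the least index with $\ell_h\ge\ln(Kn)$. Tier $i$ records at most $m_i$ rewards in a round. It divides the recorded rewards of each arm $e$ into consecutive blocks of sizes $1,2,4,\dots$. When the block of size $2^s$ is complete, it publishes an estimate and a radius,

$$\tilde w_{i,e,s}=\frac{\text{block sum}+\mathrm{Lap}(m_i/\varepsilon)}{2^s},\qquad\gamma_{i,s}=\sqrt{\frac{\ell_i}{2^s}}+\frac{2m_i\ell_i}{\varepsilon2^s}.$$

**Algorithm 1** DPTIER-MAT. In round $t$:

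1. Set $(\tilde w_t^{h+1}(e),r_t^{h+1}(e))=(0,1)$ for all $e$.
2. For $i=h,\dots,0$ and each $e$, let $(\tilde w_t^i(e),r_t^i(e))$ be the latest estimate and radius of tier $i$, if they exist and the radius is below $r_t^{i+1}(e)$. Otherwise, copy $(\tilde w_t^{i+1}(e),r_t^{i+1}(e))$.
3. For each $i\le h$, let $B_t^i$ be the greedy basis of $M_t$ for the indices $U_t^i=\tilde w_t^i+2r_t^i$. Break ties by a fixed order.
4. Draw a label $i=i_t$ with $\mathbb P\{i_t=i\}=2^{-i-1}$, $i\ge0$. If $i>h$, play $B_t^0$ and end the round.
5. Toss an independent coin of bias $\rho_i$ for each arm. Let $X$ be the set of arms of $B_t^i$ whose coins succeed.
6. Set $B=B_t^i$ and $C=B_t^0$. While $B\ne C$, take the first $e\in B\setminus C$ and the first $f$ given by Fact 1(b). If $e\in X$, replace $C$ by $C-f+e$. Otherwise, replace $B$ by $B-e+f$.
7. Play the common basis $A^t$, which contains $X$. If $|X|\le m_i$, tier $i$ records $w_t(e)$ for all $e\in X$ and publishes any completed blocks.

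Each round needs $O(1+\log\log(Kn))$ greedy calls and $O(K^2)$ further independence tests.

**Theorem 4.** Algorithm 1 is $\varepsilon$-DP.

*Proof.* Condition on the labels and coins. The actions, and the block that each recorded reward enters, are then determined by the previously published estimates. Fix the list of published values. Changing $w_t$ changes at most $m_{i_t}$ block sums, each by at most one, and each of these sums has noise $\mathrm{Lap}(m_{i_t}/\varepsilon)$. The density of the list therefore changes by a factor of at most $e^\varepsilon$. The actions are a function of the list. □

**Theorem 5.** Let $\varepsilon>0$, $n\ge2$ and $0<\Delta\le1/2$. On every instance with gap at least $\Delta$, Algorithm 1 has

$$R_n=O\left(\frac{L\ln(Kn)}{\Delta}+\frac{L(K+\ln n)\ln(1/\Delta)}{\varepsilon}\right).$$

**Corollary 1.** Let $L\ge4K$, $0<\varepsilon\le1$, $0<\Delta\le1/24$, $\max\{\varepsilon,\Delta\}\ge1/L$ and $n\ge(L/(\varepsilon\Delta))^8$. The smallest worst-case regret of an $\varepsilon$-DP algorithm, over instances with gap at least $\Delta$, is

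$$\Theta\left(\frac{L\ln n}{\Delta}+\frac{L(K+\ln n)\ln(1/\Delta)}{\varepsilon}\right).$$

*Proof.* Theorems 4 and 5 give the upper bound. If $\Delta\ge L^{-4}$, Theorems 1 and 2 give the lower bound directly. Otherwise $\varepsilon\ge1/L$ and $L^2\le\Delta^{-1/2}$, so

$$(K+\ln n)\ln(1/\Delta)/\varepsilon\le L^2\ln(n)\ln(1/\Delta)\le\ln(n)/\Delta .$$

The first term then dominates, and Theorem 2 suffices. □

**Discussion** Replacing the noise scale $m_i/\varepsilon$ by $1/\varepsilon_0$, in both the estimates and the radii, gives a per-arm $\varepsilon_0$-DP algorithm. The same proof bounds its regret by $O(L\ln(Kn)(1/\Delta+\ln(1/\Delta)/\varepsilon_0))$. Thus Theorem 2 is tight whenever $\ln(1/\Delta)\le L$. Dividing the budget equally among $K$ arms therefore inflates the optimal privacy term by $K\ln n/(K+\ln n)=\Theta(\min\{K,\ln n\})$.

For $L=4K$ large, $\varepsilon=1$, $\Delta=K^{-1/2}$ and $n=L^{20}$, the optimal regret is $\Theta(LK\ln n)$. This is the rate conjectured by Chandak et al., but its logarithm counts scales and not confidence. Their conjecture cannot hold uniformly in the parameters: Theorem 5 also applies to a fixed matroid, where for constant $\Delta$ its privacy term is $O(L(K+\ln n)/\varepsilon)$.

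### 5.2 Regret Decomposition

Put $q_i=2^{-i-1}\rho_i=8^{-i}/2$. The first lemma reduces the regret to that of the individual tiers.

**Lemma 1.** Given the history before round $t$, each $e\in B_t^i$ is recorded by tier $i$ with probability at least $q_i/2$. Moreover,

$$R_n\le3\sum_{i=0}^hq_i\sum_{t=1}^n\mathbb E\,\mathrm{Reg}_t(B_t^i).$$

*Proof.* Step 6 examines each element of $B_t^i\setminus B_t^0$ exactly once and never removes a common element. Hence $X\subseteq A^t$. Given the label $i$, each exchange changes $(1-\rho_i)\mathbf 1_C+\rho_i\mathbf 1_B$ by $(1-\rho_i)(\mathbf 1_e-\mathbf 1_f)$ with probability $\rho_i$, and by $-\rho_i(\mathbf 1_e-\mathbf 1_f)$ otherwise. This vector is thus a martingale, and the conditional expected regret of $A^t$ equals $(1-\rho_i)\mathrm{Reg}_t(B_t^0)+\rho_i\mathrm{Reg}_t(B_t^i)$. Averaging over the label and using $q_0=1/2$ gives the regret bound.

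Given $e\in X$, Markov's inequality shows that at least $m_i$ other arms lie in $X$ with probability at most $K\rho_i/m_i\le1/2$. This gives the first claim. □

To discount errors below the gap, define $\psi(x)=\min\{x,x^3/\Delta^2\}$ for $x\ge0$. This function is increasing and equals $x$ for $x\ge\Delta$. For $x,y\ge0$,

$$\psi(yx)\le\max\{y,y^3\}\,\psi(x),\qquad x\le\psi(x)+\Delta. \tag{1}$$

Let $\eta_t^i(e)=(|\tilde w_t^i(e)-\bar w(e)|-r_t^i(e))_+$ be the amount by which a confidence interval fails. The next lemma bounds both the regret of a tier and its uncertainty about the optimal arms. The second quantity will control the failures of the tier below.

**Lemma 2.** For every $t$ and $i\le h$, both $\mathrm{Reg}_t(B_t^i)$ and $\sum_{a\in A_t^*}\psi(r_t^i(a))$ are at most

$$375\Big[\sum_{e\in B_t^i}\big(\psi(r_t^i(e))+\psi(\eta_t^i(e))\big)+\sum_{a\in A_t^*}\psi(\eta_t^i(a))\Big].$$

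*Proof.* Drop the indices $t$ and $i$, and take $\pi:B\to A^*$ from Fact 1(a). For $e\in B$ put

$$a=\pi(e),\qquad g_e=\bar w(a)-\bar w(e),\qquad D_e=3r(e)+\eta(e)+\eta(a).$$

Since $B$ maximizes $U$, we have

$$\bar w(a)+r(a)-\eta(a)\le U(a)\le U(e)\le\bar w(e)+3r(e)+\eta(e).$$

That is, $g_e+r(a)\le D_e$. Also $g_e=0$ or $|g_e|\ge\Delta$. Hence $(g_e)_+=\psi((g_e)_+)\le\psi(D_e)$, and $\mathrm{Reg}(B)\le\sum_e\psi(D_e)$.

If $g_e\ge0$, then $\psi(r(a))\le\psi(D_e)$. If $g_e<0$, then (1) gives $\psi(r(a))\le D_e+|g_e|\le\psi(D_e)+2|g_e|$. Since $\sum_eg_e\ge0$, the negative $g_e$ have total size at most $\sum_e(g_e)_+$. Therefore $\sum_a\psi(r(a))\le3\sum_e\psi(D_e)$.

Finally, $D_e\le5\max\{r(e),\eta(e),\eta(a)\}$, so (1) gives $\psi(D_e)\le125(\psi(r(e))+\psi(\eta(e))+\psi(\eta(a)))$. □

Appendix C combines the two lemmas to prove Theorem 5.

## 6 Conclusions and Future Directions

The extra logarithm in the bounds of Chandak et al. is real for their algorithms, even on a fixed matroid. With changing matroids, every private algorithm pays at each gap scale, and the optimal cost per arm and scale is $(K+\ln n)/\varepsilon$ in the range of Corollary 1. We leave open the exact rate when the arms are independent, when the matroids react to past actions, and when both $\varepsilon$ and $\Delta$ are much smaller than any inverse polynomial in $L$.

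## References

J. Acharya, Z. Sun, and H. Zhang. Differentially private Assouad, Fano, and Le Cam. *ALT*, 2021.

A. Azize and D. Basu. When privacy meets partial information: A refined analysis of differentially private bandits. *NeurIPS*, 2022.

A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, and D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. 2025.

R. A. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, 1969.

K. Chandak, B. Hu, and N. Hegde. Differentially private algorithms for efficient online matroid optimization. *CoLLAs*, 2023.

C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

X. Chen, K. Zheng, Z. Zhou, Y. Yang, W. Chen, and L. Wang. (Locally) differentially private combinatorial semi-bandits. *ICML*, 2020.

B. Ghazi, R. Kumar, P. Manurangsi, and T. Steinke. Algorithms with more granular differential privacy guarantees. *ITCS*, 2023.

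B. Hu, Z. Huang, and N. A. Mehta. Optimal algorithms for private online learning in a stochastic environment. arXiv:2102.07929, 2021.

Z. Huang, B. Hu, and J. Pan. Worst-case regret bounds for combinatorial Thompson sampling in sleeping semi-bandits. arXiv:2605.09277, 2026.

R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.

B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, and B. Eriksson. Matroid bandits: Fast combinatorial optimization with learning. *UAI*, 2014.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

C. Q. Luu. The price of joint differential privacy in bandits. arXiv:2612.44592, 2026.

T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.

A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

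T. Sajed and O. Sheffet. An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. *ICML*, 2019.

R. Shariff and O. Sheffet. Differentially private contextual linear bandits. *NeurIPS*, 2018.

T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.

# Appendices

## A Proof of Theorem 2

**The instance.** Let $J=\min\{\lfloor L/4\rfloor,\lfloor\log_2(1/(4\Delta))\rfloor\}$ and $\delta_j=2^{J-j}\Delta\le1/8$ for $j\le J$. Reserve $K-1$ arms of reward zero that belong to every basis. The other arms are independent Bernoulli arms. There are $J$ rivals $b_j$ of mean $\frac12+\delta_j$, and $m\ge L/2$ test arms of mean $\frac12$.

Stage $j$ has one window for each test arm $e$, of length $T=\lfloor n/(mJ)\rfloor\ge n/L^2$. In this window the learner must choose between $e$ and $b_j$. Leftover rounds offer a single basis.

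Let $N_{e,j}$ be the expected number of plays of $e$ in stages $1,\dots,j$, with $N_{e,0}=0$. Summation by parts gives

$$R_n=\sum_{e,j}\delta_j(N_{e,j}-N_{e,j-1})\ge\frac12\sum_{e,j}\delta_jN_{e,j}. \tag{2}$$

Fix $e$ and $j$. The alternative instance raises the mean of $e$ to $\frac12+2\delta_j$. Both instances have gap at least $\Delta$. We may assume that the regret is below $\sqrt n$ on both, since the claimed bound is $O(n^{1/8}\ln n)$. Let $P$ and $P'$ be the two laws of the actions through stage $j$.

**The divergence is large.** Let $F$ be the event that $e$ is played in at most half of its stage-$j$ window. By Markov's inequality, $P(F^c)$ and $P'(F)$ are at most $2\sqrt n/(T\Delta)$. The Bretagnolle–Huber inequality states that $P(F^c)+P'(F)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Lattimore & Szepesvári, 2020, Theorem 14.2). Hence

$$\mathrm{KL}(P\|P')\ge\ln\frac{\sqrt n\,\Delta}{8L^2}\ge\frac{\ln n}{4}. \tag{3}$$

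**The divergence is small unless $e$ is played.** By the chain rule, $\mathrm{KL}(P\|P')\le-\frac12\ln(1-16\delta_j^2)N_{e,j}\le11\delta_j^2N_{e,j}$.

For a second bound, obtain the alternative rewards $W'$ from the original rewards $W$ by overwriting each $w_t(e)$ with $1$, independently with probability $4\delta_j$. Fix an action sequence $y$ that plays $e$ exactly $N(y)$ times. Its probability $p(y\mid W)$ depends only on the entries that $y$ observes. Per-arm privacy therefore gives

$$p(y\mid W')\ge e^{-\varepsilon_0D}\,p(y\mid W),$$

where $D\sim\mathrm{Bin}(N(y),4\delta_j)$ counts the observed entries that were overwritten and is independent of $W$. By Jensen's inequality, $P'(y)\ge e^{-4\varepsilon_0\delta_jN(y)}P(y)$. Hence $\mathrm{KL}(P\|P')\le4\varepsilon_0\delta_jN_{e,j}$.

Combining the two bounds with (3) gives

$$\delta_jN_{e,j}\ge\frac{\ln n}{4}\max\left\{\frac1{11\delta_j},\frac1{4\varepsilon_0}\right\}.$$

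Substitute this into (2), and use $\delta_J=\Delta$ and $J=\Omega(\min\{L,\ln(1/\Delta)\})$. □

The algorithms of Chandak et al. receive one free observation of each arm. This replaces $N_{e,j}$ by $N_{e,j}+1$ in the divergence bounds, which does not affect the order of the result.

## B Proof of Theorem 3

Put $x=L/\varepsilon$, $\Lambda=\ln x$, $c=K\Lambda/\varepsilon$, $t_0=\lceil x\rceil$ and $n_1=\lceil x^4\rceil$. Neither algorithm depends on the horizon, so it suffices to treat $n=n_1$. Throughout, $C_0$ is sufficiently large.

**The instance.** Let $\beta=2^{15}$, $J=\lfloor\log_\beta\sqrt K\rfloor$ and $\delta_j=\beta^{-j}$. Set $k_1=K$, $k_{j+1}=\lfloor k_j/2\rfloor$ for $j<J$, and $k_{J+1}=0$. Group $j$ consists of $k_j-k_{j+1}\ge k_j/2$ arms of constant reward $\delta_j$. The other $m=L-K$ arms have reward zero. The gap is $\delta_J\ge K^{-1/2}$. The regret of a round is the total reward of the nonzero arms it omits.

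**The indices.** With deterministic rewards, both algorithms play the $K$ arms with the largest values of $\bar w(e)+b_t(e)$, where

$$b_t(e)=\frac{Z_e+3(K/\varepsilon)\ln(Kt)}{T_e}+\frac{\xi_t(e)}{\sqrt{T_e}} .$$

Here $T_e$ is the size of the last completed block and $Z_e\sim\mathrm{Lap}(K/\varepsilon)$ is its noise. The variable $\xi_t(e)$ equals $\sqrt{3\ln(Kt)}$ for DPUCB-MAT and is standard normal for DPTS-MAT. If $e$ has been played $N$ times, then $N/4\le T_e\le\max\{1,N\}$.

For $t\in[t_0,n_1]$ we have $\Lambda\le\ln(Kt)\le6\Lambda$. Consider the event that, through round $n_1$, all $|Z_e|\le2c$ and all $|\xi_t(e)|\le5\sqrt\Lambda$. It fails with probability at most $L(1+\log_2n_1)x^{-2}+2Ln_1x^{-12.5}\le1/2$. We work on this event.

Since $5\sqrt{\Lambda/T_e}\le c/(2T_e)+13/K$ and $13/K\le\delta_J/2$, for $t\in[t_0,n_1]$ we have

$$\frac{c}{2\max\{1,N\}}-\frac{\delta_J}2\le b_t(e)\le\frac{84c}{N}+\frac{\delta_J}2. \tag{4}$$

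Let $Q(t)$ be the total number of plays of zero arms before round $t$, and put $Q_j=mc/(10\delta_j)$. Inequality (4) has two consequences in $[t_0,n_1]$.

(a) For $\delta\in[\delta_J,1]$, an arm is played at most $170c/\delta$ times while $b_t(e)\ge\delta$.

(b) If $Q(t)<Q_j$, then at least $m/2\ge K$ zero arms have $N\le c/(5\delta_j)$, and so have index at least $2\delta_j$. Every played arm then has index at least $2\delta_j$. By (a), each arm of group $j$ is played in at most $170c/\delta_j$ such rounds.

**The stages.** Stage $j$ consists of the rounds with $Q_j/2\le Q(t)<Q_j$. The stages are disjoint. They begin after $t_0$, because $Q_1/2\ge Kt_0$.

They also end before $n_1$. Otherwise $Q(n_1)<Q_J$, and by (b) a fixed arm of group $J$ is omitted in at least $n_1-t_0-170c/\delta_J$ rounds before $n_1$. Each of these rounds contains a zero arm. Their number exceeds $Q_J\le x^{5/2}\ln x$, a contradiction.

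Stage $j$ contains at least $Q_j/2-K\ge3Q_j/8$ plays of zero arms. A round with more than $k_j$ zero arms omits an arm of reward at least $\beta\delta_j$. By (4), every arm played in that round has index at least $\beta\delta_j/2$. By (a), such rounds account for at most $340mc/(\beta\delta_j)\le Q_j/8$ plays of zero arms. Stage $j$ therefore has at least $Q_j/(4k_j)$ rounds.

By (b), the omissions of group $j$ during stage $j$ cost at least

$$\frac{k_j}2\,\delta_j\left(\frac{Q_j}{4k_j}-\frac{170c}{\delta_j}\right)\ge\frac{mc}{80}-85cK\ge\frac{mc}{160}.$$

Summing over the $J=\Omega(\ln K)$ stages proves the theorem. □

## C Regret Analysis of Algorithm 1

Let $\epsilon_{k,e,s}=(|\tilde w_{k,e,s}-\bar w(e)|-\gamma_{k,s})_+$, with value zero if the block is never completed. Define

$$\Xi_{k,e}(r)=\sum_{s:\,\gamma_{k,s}\le r}\psi(\epsilon_{k,e,s}).$$

Lemma 3 below shows that $\mathbb E\,\Xi_{k,e}(r)\le e^{-2\ell_k}\mathbb E\,\psi(r)$ when $r$ is a constant or $r=r_t^{k+1}(e)$.

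*Proof of Theorem 5.* For $i\le h$, put

$$H_i=\mathbb E\sum_t\max\Big\{\mathrm{Reg}_t(B_t^i),\sum_{a\in A_t^*}\psi(r_t^i(a))\Big\},$$

$$P_i=\mathbb E\sum_t\sum_{e\in B_t^i}\big(\psi(r_t^i(e))+\psi(\eta_t^i(e))\big),\qquad F_i=\mathbb E\sum_t\sum_{a\in A_t^*}\psi(\eta_t^i(a)),$$

and let $H_{h+1}=Kn$. Each $H_i$ is at most $Kn$. Lemma 2 gives $H_i\le375(P_i+F_i)$. With $\Phi=\sum_{i\le h}q_iH_i$, Lemma 1 gives $R_n\le3\Phi$.

**Bounding $F_i$.** The default pair $(0,1)$ never fails. If the estimate $\tilde w_t^i(a)$ was published by tier $k\ge i$, its radius is below $r_t^{k+1}(a)$. Hence $\psi(\eta_t^i(a))\le\sum_{k=i}^h\Xi_{k,a}(r_t^{k+1}(a))$. The sets $A_t^*$ are deterministic, so Lemma 3 gives

$$F_i\le\sum_{k=i}^he^{-2\ell_k}H_{k+1}.$$

We have $\sum_iq_i\le1$ and $e^{-2\ell_h}Kn\le1$. Also $375e^{-2\ell_k}\le q_{k+1}/2$, because $e^{12\cdot2^k}\ge12000\cdot8^k$. It follows that $\Phi\le375\sum_iq_iP_i+\Phi/2+375$, and therefore

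$$\Phi\le750\sum_{i\le h}q_iP_i+750. \tag{5}$$

**Bounding $P_i$.** Suppose tier $i$ has recorded $N\ge1$ rewards of $e$. Its last completed block has size at least $N/4$, so

$$r_t^i(e)\le\bar r_i(N):=\min\left\{1,\sqrt{\frac{4\ell_i}N}+\frac{8m_i\ell_i}{\varepsilon N}\right\}.$$

This also holds for $N=0$, with $\bar r_i(0)=1$. The summand of $P_i$ is then at most

$$f_e(N):=\psi(\bar r_i(N))+\sum_{k=i}^h\Xi_{k,e}(\bar r_i(N)).$$

The summand itself is determined by the history before round $t$. By Lemma 1, restricting the sum to the pairs $(t,e)$ that tier $i$ records keeps at least a fraction $q_i/2$ of its expectation. For each $e$, every value of $N$ occurs at most once among these pairs. Using Lemma 3 and $\sum_ke^{-2\ell_k}\le1$, we get

$$q_iP_i\le2\sum_{e\in E}\sum_{N\ge0}\mathbb Ef_e(N)\le4L\sum_{N\ge0}\psi(\bar r_i(N)).$$

By (1), $\psi(\min\{1,u+v\})\le8\psi(u)+8\psi(\min\{1,v\})$. Comparison with integrals gives, for $a,b>0$,

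$$\sum_{N\ge1}\psi\big(\sqrt{a/N}\big)\le\frac{4a}\Delta,\qquad\sum_{N\ge1}\psi(\min\{1,b/N\})\le b\left(\frac32+\ln\frac1\Delta\right).$$

Thus $q_iP_i=O(L\ell_i/\Delta+Lm_i\ell_i\ln(1/\Delta)/\varepsilon)$. Finally,

$$\sum_{i\le h}\ell_i\le2\ell_h=O(\ln(Kn)),\qquad\sum_{i\le h}m_i\ell_i\le24K+2\ell_h=O(K+\ln n).$$

Substituting into (5) completes the proof. □

**Lemma 3.** Let $k\le h$. If $r>0$ is a constant, or if $r=r_t^{k+1}(e)$, then $\mathbb E\,\Xi_{k,e}(r)\le e^{-2\ell_k}\mathbb E\,\psi(r)$.

*Proof.* Condition on all labels and coins, on the reward vectors of the rounds with label above $k$, and on the Laplace variables of the tiers above $k$. The basis $B_t^j$ uses only tiers $j,\dots,h$. What tier $j$ records is decided by $B_t^j$, the label and the coins, and does not depend on Step 6. By induction on $t$, the conditioning fixes everything published by the tiers above $k$. In particular, it fixes $r$.

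The reward vectors of the rounds with label $k$ are still i.i.d. Whether tier $k$ records $e$ in such a round is decided independently of that round's vector. The recorded rewards of $e$ are therefore an initial segment of an i.i.d. sequence with mean $\bar w(e)$.

Write $\ell=\ell_k$ and $Y_s=\epsilon_{k,e,s}/\gamma_{k,s}$. For $u\ge0$, Hoeffding's inequality and the Laplace tail give

$$\mathbb P\{Y_s>u\}\le2e^{-2(1+u)^2\ell}+e^{-2(1+u)\ell}\le3e^{-2(1+u)\ell}.$$

Integrating, and using $\ell\ge6$,

$$\mathbb E[Y_s+Y_s^3]\le3e^{-2\ell}\left(\frac1{2\ell}+\frac6{(2\ell)^3}\right)\le0.27\,e^{-2\ell}.$$

By (1), $\psi(\epsilon_{k,e,s})\le(Y_s+Y_s^3)\psi(\gamma_{k,s})$. Since $\gamma_{k,s+1}\le\gamma_{k,s}/\sqrt2$, (1) also gives $\sum_{s:\gamma_{k,s}\le r}\psi(\gamma_{k,s})\le3.5\,\psi(r)$. The conditional expectation of $\Xi_{k,e}(r)$ is thus at most $e^{-2\ell}\psi(r)$. Removing the conditioning proves the lemma. □
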